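# Dependable Semi-Supervised Inference for All Sparse Loadings: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on linear combinations of a high-dimensional least squares coefficient from $n$ labeled and $N$ unlabeled observations. An estimator is dependable if it is asymptotically no less efficient than the supervised debiased estimator. Ying et al. (2026) constructed a dependable estimator by estimating a $p\times p$ projection matrix, which they assume to be sparse. We replace this matrix by one scalar imputation function and remove the assumption. A single vector estimate then matches, for all $k$-sparse loadings at once, the best correction for each loading in a large class that contains theirs. Apart from conditions on the initial estimators, the requirement is $k\log(ep/k)=o(n)$. We prove that this threshold is sharp. Beyond it, there is a model in which no dependable, locally unbiased estimator reduces the average risk of the coordinates, even if the covariate distribution is known. In that model we find the exact trade-off between gain and harm.

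**Key Words:** Semi-supervised learning, model misspecification, debiased lasso, efficiency gain, multi-group learning, lower bound.

## 1 Introduction

### 1.1 Motivation: one estimate, many contrasts

A fitted regression vector is used for many purposes, including individual effects, differences of effects and predictions at new covariate values. The loadings of interest are often unknown when the vector is computed. Unlabeled data can reduce the variance for some loadings while increasing it for others. We ask how large a family of loadings one estimate can protect while still benefiting from the unlabeled data.

### 1.2 Our approach: a single calibrated imputation

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and $N$ further independent copies of $X$. Write
$$
\Sigma=E(XX^\top),\quad \Omega=\Sigma^{-1},\quad \theta^*=\Omega E(XY),\quad r=Y-X^\top\theta^*,\quad \kappa=\frac{N}{n+N}.
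$$
The conditional mean $f(X)=E(Y\mid X)$ need not be linear, and $\epsilon=Y-f(X)$ may depend on $X$. The targets are $v^\top\theta^*$ for loadings in
$$
\mathcal V_k=\{v:\|v\|_2=1,\ \|v\|_1\le\sqrt k\},\qquad 1\le k\le p .
$$
This set contains all $k$-sparse unit vectors.

We use an ordinary augmented debiased estimator, in which a function $c(X)$ imputes the residual. Its variance in direction $v$ is controlled by a weighted prediction error of $c$, with a weight that depends on $v$. We train $c$ to predict well under all these weights simultaneously.

### 1.3 Our contributions

The closest result is Theorem 1 of Ying et al. (2026). It requires a projection matrix $B$ with $s_B$-sparse columns. When $\theta^*$ is $s$-sparse, it also requires at least $k(s\vee s_B)^2\log^2p=o(n)$. We improve it as follows.

1. **Weaker conditions and a smaller variance.** Theorem 1 needs no sparsity of $B$ and no convergence of the working regression fit. It holds for $k\log(ep/k)=o(n)$. The variance is asymptotically no larger than that of Ying et al. (Corollary 1), and can be smaller by an arbitrarily large factor (Remark 2).
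2. **A sharp threshold.** Over the class of laws covered by Theorem 1, dependability on $\mathcal V_k$ together with a gain requires $k\log(ep/k)=o(n)$ (Corollary 2).
3. **The exact trade-off beyond the threshold.** In a model with supervised variance one and signal strength $\rho$, lowering the average coordinate risk to $1-2\beta\rho+\beta^2$ forces a risk of $1+\beta^2$ for some sparse loading (Theorem 2). This curve is attained.

A polynomial-time version of the estimator covers $k$ up to $\sqrt n$, apart from logarithms. Theorem 2 gives evidence of a computational barrier at that point.

### 1.4 Relevant literature

In fixed dimension, Chakrabortty and Cai (2018), Azriel et al. (2022) and Angelopoulos et al. (2023) tune a correction so as not to lose efficiency for a chosen coordinate or criterion. Van der Laan and van der Laan (2026) calibrate predictions to estimate a mean.

In high dimension, Deng et al. (2024) study estimation rates. Chen and Zhang (2023) use unlabeled data to reduce the bias for one coefficient. Liang and Tan (2025) treat general loadings under misspecification, with the supervised variance. Zhang et al. (2026) shorten coordinatewise intervals using an external model. We know of no earlier result on the range of loadings over which one estimate can be both dependable and useful.

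Our tools are borrowed. The augmented estimator goes back to Robins et al. (1994). Competing with a separate benchmark under each of many weights is multi-group learning (Blum and Mansour, 2007; Rothblum and Yona, 2021; Tosh and Hsu, 2022), which is related to omniprediction (Gopalan et al., 2022). Our training rule is defensive forecasting (Vovk et al., 2005) with a polynomial potential (Cesa-Bianchi and Lugosi, 2003). Noarov and Roth (2026) use similar orthogonality tests. Lemma S.3 adapts these ideas.

The lower bound is a constrained risk inequality in the spirit of Brown and Low (1996). It uses a second-moment calculation for sparse mixtures, as in Ingster et al. (2010). Its computational part follows the low-degree method (Brennan et al., 2021; Ding et al., 2024).

### 1.5 Structure of the paper and notation

**Structure.** Section 2 reviews the benchmarks. Section 3 presents the estimator and its theory, Section 4 the converse, and Section 5 a discussion. Proofs are in the Supplement.

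**Notation.** We write $\mathsf P$ and $\mathrm{Var}$ for the mean and variance over a fresh copy of $(X,Y)$, with the data held fixed. For functions, $\|g\|_{(q)}=(\mathsf P|g|^q)^{1/q}$ and $\|g\|=\|g\|_{(2)}$. For vectors, $\|u\|_q$ is the $\ell_q$ norm and $\|u\|_\Sigma=\|u^\top X\|$. For matrices, $\|\cdot\|_\infty$ is the largest row $\ell_1$ norm. We write $[z]_M$ for $z$ clipped to $[-M,M]$. Limits are taken as $n\to\infty$, and $p$, $N$, $k$ and the law may depend on $n$. Constants $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Inference with labeled data only

Under misspecification, the debiased lasso for $v^\top\theta^*$ has influence function and asymptotic variance
$$
W_v=(v^\top\Omega X)\,r,\qquad V_0(v)=\|W_v\|^2 ;
$$
see Bühlmann and van de Geer (2015) and Liang and Tan (2025).

### 2.2 The projection estimator

For a working function $m$, let $\mu=E\{Xm(X)\}$. Let $B$ be the coefficient matrix of the population regression of $Xr$ on $Xm(X)-\mu$. Ying et al. (2026) work under the following condition, in which we take $K_1,L_\Omega,L_B,s\ge1$.

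**Condition Y.**

- The error $\epsilon$ is independent of $X$ with variance $\sigma^2$, and $\|r\|_{(2+\delta)}\le C$ for a fixed $\delta>0$.
- The vector $\Sigma^{-1/2}X$ is centered with bounded sub-Gaussian norm. Also $\lambda_{\min}(\Sigma)\ge1/C$, $\max_j\Sigma_{jj}\le C$ and $\|X\|_\infty\le K_1$.
- The vector $\theta^*$ is $s$-sparse, the rows of $\Omega$ are $s_\Omega$-sparse, $\|\Omega\|_\infty\le L_\Omega$, and $(K_1L_\Omega)^2s_\Omega\sqrt{\log p/(n+N)}\to0$.
- We have $|m|\le C$, the covariance of $Xm(X)$ has eigenvalues at least $1/C$, and the columns of $B$ have $\ell_1$ norm at most $L_B$.

Their Theorem 1 also assumes that the columns of $B$ are $s_B$-sparse, with $s_B\ge1$, and that $m$ is estimated in $L_2$ at a rate $c_n$. For a unit loading with $\|v\|_1=\sqrt k$, its main rate condition is
$$
\sqrt k\,L_\Omega K_1^2\left\{\frac{L_Bs_\Omega\log p}{\sqrt{n+N}}+\sqrt{s_B}\,L_B\Big(\frac{\log p}{\sqrt n}+c_n\sqrt{\log p}\Big)+\frac{K_1(s\vee s_B)\log p}{\sqrt n}\right\}\to0. \tag{1}
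$$
With its best tuning, their estimator is asymptotically normal with variance
$$
V_B(v)=(1-\kappa)V_0(v)+\kappa\|W_v-g_v\|^2,\qquad g_v(x)=(B\Omega v)^\top\{xm(x)-\mu\}. \tag{2}
$$
Since $g_v$ is an orthogonal projection of $W_v$, we have $V_B\le V_0$.

We will also use the following rates from their Supplement, which rest on Bickel et al. (2009) and van de Geer et al. (2014). Assume Condition Y and $s\log p=o(n)$. Put $\lambda=K_1\sqrt{\log p/n}$, and let $\widehat\Sigma$ be the labeled Gram matrix. The suitably tuned Dantzig selector and nodewise lasso satisfy
$$
\begin{gathered}
\|\widehat\theta_D-\theta^*\|_1=O_p(s\lambda),\qquad \|\widehat\Sigma(\widehat\theta_D-\theta^*)\|_\infty=O_p(\lambda),\\
\|\widehat\Omega-\Omega\|_\infty=O_p\Big(K_1L_\Omega s_\Omega\sqrt{\log p/(n+N)}\Big).
\end{gathered} \tag{3}
$$

## 3 Proposed Estimator

### 3.1 Motivation

Given $X$, the influence vector $\Omega Xr$ lies on a known line. It is therefore enough to predict the scalar $r$. For real numbers $a,y,c,g$,
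$$
a^2(y-c)^2-(ay-g)^2=2(ag-a^2c)(y-c)-(g-ac)^2. \tag{4}
$$
Take $a=v^\top\Omega X$ and $y=r$. If $r-c(X)$ is nearly orthogonal to $ag$ and to $a^2c$, then the correction $ac$ does nearly as well as the competitor $g$, or better. One function $c$ can meet exponentially many such constraints.

### 3.2 Construction

**Pilot step.** For a small $\gamma>0$, set aside $n_0=\lceil\gamma n\rceil$ labeled and $\lfloor\gamma N\rfloor$ unlabeled observations. From them compute estimates $\widehat\theta_0$ and $\widehat\Omega$, and any dictionary $\phi=(\phi_1,\dots,\phi_d)^\top$ of functions of $x$. For a radius $L\ge1$, put
$$
A(x)=\widehat\Omega x,\qquad a_v=v^\top A,\qquad R=Y-X^\top\widehat\theta_0,\qquad \mathcal G=\{b^\top\phi:\|b\|_1\le L\}.
$$
The main example is $\phi(x)=(1,x_1\widehat m(x),\dots,x_p\widehat m(x))^\top$, where $\widehat m$ is an arbitrary regression fit.

**Test functions.** Fix $\tau\ge1$. We choose two finite sets of functions, $\mathcal A$ and $\mathcal H$, in one of two ways. Each comes with a complexity measure $\zeta$.

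- *Full version.* The set $\mathcal A$ consists of all averages of $\lceil k\tau^4\rceil$ elements of $\{0,\pm\sqrt kA_j:j\le p\}$, clipped at $\tau^2$. The set $\mathcal H$ consists of all averages of $\lceil L^2\tau^4\rceil$ elements of $\{0,\pm L\phi_l:l\le d\}$, clipped at $\tau^3$. Repetitions are allowed. Put
$$
H=k\log(e+p/k)+L^2\log(e+d/L^2),\qquad \zeta=\sqrt{H/n_0}.
$$
- *Fast version.* Take $\mathcal A=\{\sqrt kA_j:j\le p\}$ and $\mathcal H=\{L\phi_l:l\le d\}$. Put
$$
\zeta=\Big(1+\big\|\,k\|A\|_\infty^2+\sqrt kL\|A\|_\infty\|\phi\|_\infty\big\|\Big)\sqrt{\log(p+d)/n_0},
$$
where the inner norms are maxima over coordinates.

For real $c$, let $F(x,c)\in\mathbb R^M$ list the numbers $a(x)g(x)$ and $c\,a(x)a'(x)$, for $a,a'\in\mathcal A$ and $g\in\mathcal H$. Let $q=2+\log M$ and $\Phi(S)=\|S\|_q^2$.

**Calibration step.** Take $n_0$ new labeled observations, indexed by $t$, and start from $S_0=0$. The function $G_t(x,c)=\nabla\Phi(S_{t-1})^\top F(x,c)$ is affine in $c$. Define
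$$
c_t(x)=\begin{cases}\tau,&\text{if }G_t(x,\tau)>0,\\ -\tau,&\text{otherwise, if }G_t(x,-\tau)<0,\\ \text{the zero of }G_t(x,\cdot)\text{ in }[-\tau,\tau]\text{ nearest to }0,&\text{otherwise.}\end{cases} \tag{5}
$$
In the last case $G_t(x,\tau)\le0\le G_t(x,-\tau)$, so a zero exists. Update
$$
S_t=S_{t-1}+F(X_t,c_t(X_t))\{[R_t]_\tau-c_t(X_t)\},
$$
and finally set $\widehat c=n_0^{-1}\sum_{t=1}^{n_0}c_t$.

**Estimation step.** Let $I$ and $J$ index the remaining labeled and unlabeled observations, of sizes $n_1$ and $N_1$. Put $\kappa_1=N_1/(n_1+N_1)$ and define
$$
\widehat\theta=\widehat\theta_0+\widehat\Omega\left[\frac1{n_1}\sum_{i\in I}X_i\{R_i-\widehat c(X_i)\}+\frac1{n_1+N_1}\sum_{i\in I\cup J}X_i\widehat c(X_i)\right]. \tag{6}
$$
This estimator does not depend on $v$. Given the data of the first two steps, $\sqrt{n_1}\,v^\top\widehat\theta$ has variance
$$
V_n(v)=(1-\kappa_1)\mathrm{Var}(a_vR)+\kappa_1\mathrm{Var}\{a_v(R-\widehat c)\}. \tag{7}
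$$

### 3.3 Theory

Our benchmark is an oracle that knows the law and chooses a correction separately for each loading:
$$
V^*(v)=(1-\kappa)V_0(v)+\kappa\inf_{g\in\mathcal G}\|W_v-g\|^2\ \le\ V_0(v).
$$
Let $\mathcal V\subseteq\mathcal V_k$ be deterministic.

**Assumption 1.**

- (A1) There are fixed $q_1\ge q_2>2$ with $1/q_1+1/q_2<1/2$ such that $\|u^\top X\|_{(q_1)}\le C\|u\|_\Sigma$ for all $u$ and $\|r\|_{(q_2)}\le C$. Also $\lambda_{\min}(\Sigma)\ge1/C$.
- (A2) The pilot satisfies $\max_j\|A_j\|+\max_l\|\phi_l\|=O_p(1)$ and $\|\widehat\theta_0-\theta^*\|_\Sigma+\sup_{v\in\mathcal V}\|(\widehat\Omega-\Omega)^\top v\|_\Sigma=o_p(1)$.
- (A3) The tuning sequences satisfy $\gamma\to0$, $\tau\to\infty$ and $\tau^8\zeta=o_p(1)$.

For the full version, (A3) can be met whenever $H=o(n)$. Take $\gamma\to0$ with $\gamma\ge\sqrt{H/n}$, and $\tau=(n_0/H)^{1/20}$. If $L\asymp\sqrt k$ and $d\asymp p$, the condition $H=o(n)$ is exactly
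$$
k\log(ep/k)=o(n). \tag{8}
$$

**Theorem 1.** *Suppose Assumption 1 holds, for either version.*

*(a) The variance satisfies*
$$
\sup_{v\in\mathcal V}\{V_n(v)-V^*(v)\}_+=o_p(1).
$$

*(b) Let $v=v_n\in\mathcal V$ satisfy*
$$
\sqrt n\,v^\top(I_p-\widehat\Omega\Sigma)(\widehat\theta_0-\theta^*)=o_p(1),\qquad \liminf\|(v^\top\Omega X)\epsilon\|>0. \tag{9}
$$
*Then $\sqrt n\,v^\top(\widehat\theta-\theta^*)/V_n(v)^{1/2}\to N(0,1)$ in distribution.*

The first condition in (9) is the usual product condition for debiasing. It holds automatically if $\widehat\Omega=\Omega$. When $\mathcal V=\mathcal V_k$, part (a) gives asymptotic domination of the supervised covariance, in the Loewner order, on all $k\times k$ principal submatrices simultaneously.

The next result makes the comparison with Ying et al. (2026) explicit.

**Corollary 1.** *Suppose Condition Y holds and*
$$
\frac{kL_\Omega^2L_B^2\log(ep/k)}{n}+\frac{K_1^2s^2\log p}{n}+\frac{\sqrt k\,L_\Omega K_1^2s_\Omega\log p}{\sqrt{n+N}}\to0. \tag{10}
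$$
*Use the full version with the Dantzig selector and nodewise lasso as pilots. Take $\phi=(1,x_1\widehat m,\dots,x_p\widehat m)^\top$ and $L=C\sqrt kL_\Omega L_B$ for a large constant $C$. Let $\gamma\to0$ slowly enough and $\tau=(n_0/H)^{1/20}$. If the pilot fit satisfies $LK_1\|\widehat m-m\|=o_p(1)$, then*
$$
\sup_{v\in\mathcal V_k}\{V_n(v)-V_B(v)\}_+=o_p(1).
$$
*The normal limit holds for every $v\in\mathcal V_k$ such that $V_B(v)$ and $\sigma^2$ are bounded away from zero.*

Condition (1) implies both (10) and $LK_1c_n\to0$. The sparsity $s_B$ does not appear in the corollary. One difference should be noted: our condition on $\widehat m$ concerns a fit on the pilot sample, whereas theirs concerns a fit on half of the labels. Theorem 1 itself does not need $\widehat m$ to converge.

**Remark 1 (Sample sizes).** Suppose the pilots have the usual rates
$$
\|\widehat\theta_0-\theta^*\|_\Sigma^2=O_p\Big(\frac{s\log p}{\gamma n}\Big),\qquad \max_j\|(\widehat\Omega-\Omega)^\top e_j\|_\Sigma^2=O_p\Big(\frac{s_\Omega\log p}{\gamma(n+N)}\Big),
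$$
and that $L\asymp\sqrt k$ and $d\asymp p$. By Cauchy–Schwarz, the rate conditions of Theorem 1 hold, for slowly vanishing $\gamma$, if
$$
k\log(ep/k)+s\log p=o(n),\qquad k\,s\,s_\Omega\log^2p=o(n+N).
$$
Thus $k$ and $s$ enter the label requirement additively. The relaxed condition on $s$ is the known effect of sample splitting (Chernozhukov et al., 2018; Chen and Zhang, 2023). The new point is that dependability costs only (8).

**Remark 2 (Efficiency improvement).** Add the functions $A_j(x)\{\widehat m(x)-x^\top\widehat\theta_0\}$ to the dictionary, and let $L\ge\sqrt k$. If $\|\widehat m-f\|_{(q_2)}=o_p(1)$, the competitor $g=a_v(\widehat m-x^\top\widehat\theta_0)$ gives
$$
V^*(v)\le(1-\kappa)V_0(v)+\kappa\|(v^\top\Omega X)\epsilon\|^2+o_p(1).
$$
This is the variance obtained by imputing with the true $f$.

The projection estimator need not attain it when $m=f$. Let $X$ be uniform on $\{-1,1\}^p$, let $m=f=\nu X_1+X_2X_3$, and take $v=e_4$ and independent errors. Then $W_v=X_4(X_2X_3+\epsilon)$, and only $X_4m$ contributes to the projection in (2). Hence
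$$
V_B(v)=\sigma^2+1-\frac{\kappa}{1+\nu^2},\qquad V^*(v)=\sigma^2+1-\kappa+o_p(1).
$$
The ratio can be made arbitrarily large by taking $\nu=1$, $\kappa$ near one and $\sigma$ small.

### 3.4 Variance estimation

Let $\widehat V(v)$ be (7) with both variances replaced by sample variances over $I$. It is a positive semidefinite quadratic form in $v$.

**Proposition 1.** *Under the conditions of Theorem 1(b), $\widehat V(v)/V_n(v)\to1$ in probability. Hence the interval $v^\top\widehat\theta\pm z_{1-\alpha/2}\{\widehat V(v)/n_1\}^{1/2}$ has limiting coverage $1-\alpha$.*

No further rate condition is needed. By comparison, Proposition 1 of Ying et al. (2026) requires, among other conditions,
$$
\kappa\,kL_\Omega^2L_BK_1^3\sqrt{s\log p/n}\to0. \tag{11}
$$

### 3.5 Algorithm

**Algorithm 1.**

1. Fit $\widehat\theta_0$, $\widehat\Omega$ and $\phi$ on the pilot sample.
2. Make one pass of (5) through the calibration sample and average the functions $c_t$.
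3. Compute (6) and $\widehat V$ on the remaining data.

The full version takes time exponential in $\tau^4H$. Given the pilots, the fast version takes $O\{n_0(n+N)p(p+d)\}$ arithmetic operations.

In the setting of Corollary 1, the fast version has $\zeta=O_p(kL_\Omega^2L_BK_1^2\sqrt{\log p/n_0})$. If $\liminf\kappa>0$, then (11) implies (A3) for slowly varying $\gamma$ and $\tau$. The conclusions of Corollary 1 therefore hold in polynomial time throughout the range in which Ying et al. establish confidence intervals.

## 4 The Limit of Dependability

Let $X\sim N(0,I_p)$, $Y\in\{-1,1\}$ and $m(X)=\operatorname{sign}(X_1X_2)$. Fix $\rho\in(0,1/2]$. The statistician knows $m$, $\rho$ and the law of $X$.

For an integer $k\le p-2$, let $\mathcal W\subset\mathcal V_k$ be the set of vectors with $k$ entries equal to $\pm k^{-1/2}$, all among coordinates $3,\dots,p$, and zeros elsewhere. Consider the laws
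$$
\begin{aligned}
P_0&:\quad f(X)=\rho\,m(X),\\
P_w&:\quad f(X)=\rho\sqrt e\;m(X)\cos(w^\top X),&& w\in\mathcal W,\\
P_{j,b}&:\quad f(X)=\rho\,m(X)+\tfrac12\sin(2bX_j/\sqrt n),&& j\ge3,\ 0\le b\le1 .
\end{aligned} \tag{12}
$$
In each case $|f|\le1$ and (A1) holds. Under $P_0$ and $P_w$ we have $\theta^*=0$ and $V_0(v)=1$ for all unit $v$. Under $P_{j,b}$ we have $\theta^*=n^{-1/2}b\exp(-2b^2/n)\,e_j$.

Call an estimator $\widetilde\theta$ *locally unbiased* if, for each fixed $b\in[0,1]$,
$$
\max_{j\ge3}\sqrt n\,|E_{j,b}(\widetilde\theta_j-\theta_j^*)|\to0 .
$$
This excludes estimators that shrink to zero. It follows from uniform centered asymptotic normality together with bounded normalized risks.

Say that $\widetilde\theta$ has *order $D$*, where $D\ge1$, if it is a sum of $P_0$-square-integrable terms that each involve at most $D$ labeled observations. The terms may use all the unlabeled data.

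**Theorem 2.** *Let $p/n\to\infty$ and $k^2/n\to\infty$, and let $N$ be arbitrary. Let $\widetilde\theta$ be locally unbiased. Suppose that either*

*(i) $k\log(ep/k)\ge200\rho^2n$, or*

*(ii) $\widetilde\theta$ has order $D=o(k^2/n)$.*

*Then, for every $\beta\in[0,\rho]$,*
$$
\limsup\,\max_{w\in\mathcal W}\,nE_w(w^\top\widetilde\theta)^2\le1+\beta^2
\quad\Longrightarrow\quad
\liminf\,\frac np\,E_0\|\widetilde\theta\|_2^2\ge1-2\beta\rho+\beta^2 .
$$
*Both bounds are equalities for the unbiased estimator $n^{-1}\sum_{i=1}^nX_i\{Y_i-\beta m(X_i)\}$.*

The case $\beta=0$ says that a dependable estimator gains nothing on average over the coordinates. At the other end, an average risk of $1-\rho^2$ forces a risk of $1+\rho^2$ for some sparse loading.

Call $\widetilde\theta$ *dependable on $\mathcal V_k$* if $nE\{v^\top(\widetilde\theta-\theta^*)\}^2\le V_0(v)+o(1)$, uniformly over $v\in\mathcal V_k$ and the laws (12).

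**Corollary 2.** *Let $p/n\to\infty$, $\log p=o(\sqrt n)$ and $\liminf N/n>0$. The following are equivalent.*

*(a) $k\log(ep/k)=o(n)$.*

*(b) For every $\rho\in(0,1/2]$, some locally unbiased estimator is dependable on $\mathcal V_k$ and satisfies $\limsup (n/p)E_0\|\widetilde\theta\|_2^2<1$.*

**Remark 3 (Comparison with the projection estimator).** Under $P_0$ we have $B=\rho I_p$, and under $P_w$ we have $B=\rho(I_p-ww^\top)$. Thus $L_B=L_\Omega=1$ is valid, while $s_B=k$. Condition (1) would require $k=o(n^{1/3})$. Theorem 1 attains the variance $V_B$ whenever (8) holds. Under the assumptions of Corollary 2, no locally unbiased estimator attains it uniformly, for every $\rho$, once (8) fails.

## 5 Discussion

The threshold (8) arises because one vector must serve all sparse loadings. Density of a loading is not itself the obstacle. The proof of Theorem 1 applies to any prespecified list of $e^{o(n)}$ unit loadings that satisfy (A2): use their functions $a_v$ in place of the $A_j$ and take $k=1$.

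The results have several limitations. They are asymptotic, and we have not optimized $\gamma$ and $\tau$ or studied them numerically. The converse uses binary responses, so it is sharp for the class of Theorem 1 but does not cover the submodel with errors independent of $X$. Theorem 2(ii) is a statement about estimators of low order. It suggests that $k\approx\sqrt n$ is the limit for polynomial-time procedures, but it does not prove this.

---

# SUPPLEMENT

## S.1 Preliminary Lemmas

**Lemma S.1** (Dümbgen et al., 2010). *For $q\ge2$ and $\Phi=\|\cdot\|_q^2$,*
$$
\Phi(S+z)\le\Phi(S)+\nabla\Phi(S)^\top z+(q-1)\|z\|_q^2 .
$$

**Lemma S.2** (Maurey; see Pisier, 1981). *Let $h=\sum_{l\le d}b_lh_l$ with $\|b\|_1\le L$ and $\|h_l\|\le C_1$. Some average of $K$ elements of $\{0,\pm Lh_l\}$ lies within $C_1L/\sqrt K$ of $h$ in $L_2$. There are at most $(e+2ed/K)^K$ such averages.*

*Proof.* Draw $K$ independent elements, each equal to $L\operatorname{sign}(b_l)h_l$ with probability $|b_l|/L$ and to zero otherwise. Their average has mean $h$ and expected squared error at most $C_1^2L^2/K$. The number of multisets is $\binom{2d+K}{K}\le(e+2ed/K)^K$. ∎

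Write $\bar R=[R]_\tau$ and $\bar F(x)=\sup_{|c|\le\tau}\|F(x,c)\|_\infty$.

**Lemma S.3.** *Condition on the pilot sample. There is a random $\Delta\ge0$ with $E\Delta\le6e\tau\|\bar F\|\sqrt{q/n_0}$ such that*
$$
\|a(\bar R-\widehat c)\|^2\le\|a\bar R-g\|^2+4\Delta
$$
*for all $a$ in the convex hull of $\pm\mathcal A$ and all $g$ in the convex hull of $\pm\mathcal H$.*

*Proof.* Let $z_t=S_t-S_{t-1}$. Its conditional mean given the past is $\bar z_t=\mathsf P\{F(X,c_t(X))(\bar R-c_t(X))\}$. Since $M^{1/q}\le e$, we have $\|z_t\|_q\le2e\tau\bar F(X_t)$.

In each case of (5), $G_t(x,c_t(x))\{y-c_t(x)\}\le0$ for all $|y|\le\tau$. Thus $\nabla\Phi(S_{t-1})^\top z_t\le0$, and Lemma S.1 gives
$$
\Big\|\sum_tz_t\Big\|_q^2\le q\sum_t\|z_t\|_q^2 .
$$
Apply Lemma S.1 also to the martingale $\sum_t(z_t-\bar z_t)$. The linear terms have mean zero, so
$$
E\Big\|\sum_t(z_t-\bar z_t)\Big\|_q^2\le q\sum_tE\|z_t-\bar z_t\|_q^2\le4q\sum_tE\|z_t\|_q^2 .
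$$
The triangle inequality now gives the stated bound for $\Delta=\|n_0^{-1}\sum_t\bar z_t\|_\infty$.

By convexity and (4),
$$
\|a(\bar R-\widehat c)\|^2-\|a\bar R-g\|^2\le\frac2{n_0}\sum_t\mathsf P\{(ag-a^2c_t)(\bar R-c_t)\}.
$$
Each of $ag$ and $a^2c$ is a linear combination of the entries of $F(\cdot,c)$. The coefficients do not depend on $c$ and have $\ell_1$ norm at most one. The right side is therefore at most $4\Delta$. ∎

## S.2 Proof of Theorem 1

We begin with a finite-sample bound.

**Proposition S.1.** *Assume (A1). Condition on a pilot for which all $\|A_j\|$, all $\|\phi_l\|$ and $\|\widehat\theta_0-\theta^*\|_\Sigma$ are at most $C_1$. There is a random $\omega\ge0$ with $E\omega^2\le C(\tau^{-2\eta}+\tau^8\zeta)$ such that*
$$
\|a_v(R-\widehat c)\|\le\|a_vR-g\|+\omega
$$
*for all $g\in\mathcal G$ and all $v\in\mathcal V_k$ with $\|a_v\|\le C_1$. Here $C$ and $\eta>0$ depend only on $C_1$ and the constants in (A1).*

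*Proof.* Write $a=a_v$. By (A1), $\|a\|_{(q_1)}+\|R\|_{(q_2)}\le C$ and $q_1>4$. Define $q_3$ by $1/q_1+1/q_3=1/2$, so that $q_3<q_2$. Put $\eta=\min(1,q_2/q_3-1)$. Hölder's inequality gives
$$
\|a(R-\bar R)\|\le C\|R\,1(|R|>\tau)\|_{(q_3)}\le C\tau^{-\eta}.
$$
It therefore suffices to prove that
$$
\|a(\bar R-\widehat c)\|\le\|a\bar R-g\|+2\sqrt\Delta+C/\tau,\qquad E\Delta\le C\tau^8\zeta, \tag{S.1}
$$
and to take $\omega=2\sqrt\Delta+C\tau^{-\eta}$.

For the fast version, $a$ and $g$ lie in the convex hulls of Lemma S.3. Moreover $M\le p(p+d)$ and $\bar F\le\tau(k\|A\|_\infty^2+\sqrt kL\|A\|_\infty\|\phi\|_\infty)$. This gives (S.1).

For the full version, Lemma S.2 gives unclipped averages $\widetilde a$ and $\widetilde g$ within $C_1\tau^{-2}$ of $a$ and $g$. Put $a'=[\widetilde a]_{\tau^2}\in\mathcal A$ and $g'=[\widetilde g]_{\tau^3}\in\mathcal H$. Clipping is a contraction and $|a-[a]_{\tau^2}|\le a^2/\tau^2$, so
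$$
\|a-a'\|\le\tau^{-2}\|a\|_{(4)}^2+\|a-\widetilde a\|\le C\tau^{-2}.
$$
Since $|a'\bar R|\le\tau^3$, we also have $|a'\bar R-g'|\le|a'\bar R-\widetilde g|$. Using $|\bar R|,|\widehat c|\le\tau$ and Lemma S.3,
$$
\begin{aligned}
\|a(\bar R-\widehat c)\|&\le\|a'(\bar R-\widehat c)\|+C/\tau\\
&\le\|a'\bar R-\widetilde g\|+2\sqrt\Delta+C/\tau\\
&\le\|a\bar R-g\|+2\sqrt\Delta+C/\tau .
\end{aligned}
$$
Finally, $\bar F\le\tau^5$, and the count in Lemma S.2 gives $q\le C\tau^4H$. Hence $E\Delta\le C\tau^8\sqrt{H/n_0}$. ∎

**Part (a).** By (A1), $\|v^\top\Omega X\|^2=v^\top\Omega v\le C$ and $\|W_v\|\le C$ for all unit $v$. By (A2), $\sup_{\mathcal V}\|a_v\|\le C+o_p(1)$. We have
$$
a_vR-W_v=\{v^\top(\widehat\Omega-\Omega)X\}\,r-a_v\,X^\top(\widehat\theta_0-\theta^*),
$$
so Hölder's inequality gives $\sup_{\mathcal V}\|a_vR-W_v\|=o_p(1)$.

The pilot bounds of Proposition S.1 hold with probability arbitrarily close to one when $C_1$ is large. That proposition, (A3) and the conditional Markov inequality give, uniformly over $\mathcal V$,
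$$
\|a_v(R-\widehat c)\|\le\inf_{g\in\mathcal G}\|W_v-g\|+o_p(1). \tag{S.2}
$$
The infimum is at most $\|W_v\|\le C$, because $0\in\mathcal G$. Bound each variance in (7) by the corresponding second moment, and use $\kappa_1-\kappa\to0$. This proves (a).

**Part (b).** Condition on the pilot and calibration samples. Put $\xi=a_vR$ and $\xi'=a_v\widehat c$, and use a circle to denote centering by $\mathsf P$. Since $\mathsf P\xi=-v^\top\widehat\Omega\Sigma(\widehat\theta_0-\theta^*)$, formula (6) becomes
$$
\begin{aligned}
v^\top(\widehat\theta-\theta^*)={}&v^\top(I_p-\widehat\Omega\Sigma)(\widehat\theta_0-\theta^*)\\
&+\frac1{n_1}\sum_{i\in I}(\xi_i-\kappa_1\xi_i')^\circ+\frac1{n_1+N_1}\sum_{i\in J}(\xi_i')^\circ .
\end{aligned} \tag{S.3}
$$
The two sums are independent. Their total variance, multiplied by $n_1$, is $\mathrm{Var}(\xi-\kappa_1\xi')+\kappa_1(1-\kappa_1)\mathrm{Var}(\xi')$. Expanding shows that this equals (7).

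Conditioning on $X$ in each term of (7) gives $V_n(v)\ge\|a_v\epsilon\|^2$. As $\|\epsilon\|_{(q_2)}\le2\|r\|_{(q_2)}$, we have $\|a_v\epsilon\|=\|(v^\top\Omega X)\epsilon\|+o_p(1)$. Combining this with (9), Hölder's inequality and (S.2), there are constants $C$ and $\delta>0$ such that, with probability tending to one,
$$
V_n(v)\ge1/C,\qquad\|\xi\|_{(2+\delta)}\le C,\qquad\|\xi'\|\le C,\qquad\|\xi'\|_{(4)}\le C\tau. \tag{S.4}
$$
Since $\zeta\ge(2n)^{-1/2}$, (A3) implies $\tau^4/n\to0$. Hence, along any sequence of training samples satisfying (S.4), both $h=\xi$ and $h=\xi'$ satisfy
$$
\mathsf Ph^2\le C,\qquad \mathsf P\{h^2\,1(|h|>u\sqrt n)\}\to0\quad\text{for every }u>0. \tag{S.5}
$$
Property (S.5) is preserved by centering and by linear combinations with bounded coefficients.

Multiply (S.3) by $\sqrt{n_1}$. The weights of the summands are then at most $n_1^{-1/2}$, and their squares sum to at most two. Lindeberg's condition follows from (S.5), so the standardized sum is conditionally asymptotically $N(0,1)$. Bounded convergence removes the conditioning. The first term of (S.3) is negligible by (9), and $n_1/n\to1$. ∎

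## S.3 Proof of Proposition 1

Work under (S.4), and let $h$ be $\xi$ or $\xi-\xi'$. The sample mean of $h^2\,1(|h|\le u\sqrt n)$ has variance at most $u^2n\mathsf Ph^2/n_1\le Cu^2$. The remaining part of $h^2$ has expectation tending to zero, by (S.5). Letting $u\downarrow0$ shows that the sample second moment is consistent. The sample mean of $h$ is consistent by Chebyshev's inequality. Thus $\widehat V(v)-V_n(v)=o_p(1)$, and $V_n(v)\ge1/C$ completes the proof. ∎

## S.4 Proof of Corollary 1

Condition Y implies (A1) with $q_2=2+\delta$ and $q_1$ large. Choose $\gamma\to0$ so slowly that the left side of (10) and the vanishing quantity in Condition Y are both $o(\gamma)$. Since $H\le CkL_\Omega^2L_B^2\log(ep/k)$, we have $H/n_0\to0$, and (A3) holds.

Apply (3) to the pilot sample, with $\lambda_0=K_1\sqrt{\log p/n_0}$. We have $s\lambda_0\to0$, and $\|u\|_\Sigma\le C\|u\|_1$ for all $u$. Therefore
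$$
\|\widehat\theta_0-\theta^*\|_\Sigma=o_p(1),\qquad \sup_{v\in\mathcal V_k}\|(\widehat\Omega-\Omega)^\top v\|_\Sigma\le C\sqrt k\,\|\widehat\Omega-\Omega\|_\infty=o_p(1).
$$
Taking $v=e_j$ bounds $\max_j\|A_j\|$. Also $\|X_j\widehat m\|\le C+K_1\|\widehat m-m\|$. This proves (A2).

Sub-Gaussianity gives $\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|=O_p(\sqrt{\log p/n_0})$. Together with (3), this yields $\|\Sigma(\widehat\theta_0-\theta^*)\|_\infty=O_p(\lambda_0)$. The first quantity in (9) is thus bounded by
$$
\sqrt{nk}\,\|\widehat\Omega-\Omega\|_\infty\|\Sigma(\widehat\theta_0-\theta^*)\|_\infty=O_p\Big(\frac{\sqrt k\,L_\Omega K_1^2s_\Omega\log p}{\gamma\sqrt{n+N}}\Big)=o_p(1).
$$
For the second condition in (9), Hölder's inequality gives
$$
\|(v^\top\Omega X)\epsilon\|^2=\sigma^2v^\top\Omega v\ge\sigma^2V_0(v)/C\ge\sigma^2V_B(v)/C .
$$

Finally, $b=B\Omega v$ satisfies $\|b\|_1\le\sqrt kL_\Omega L_B$, and $\|\mu\|_\infty\le C$. So $\widehat g_v=b^\top(x\widehat m-\mu)$ belongs to $\mathcal G$, and
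$$
\sup_{v\in\mathcal V_k}\|\widehat g_v-g_v\|\le LK_1\|\widehat m-m\|=o_p(1).
$$
Hence $V^*\le V_B+o_p(1)$ uniformly, and Theorem 1 applies. ∎

## S.5 Proof of Theorem 2

Put $p'=p-2$, and regard $\mathcal W$ as a subset of $\mathbb R^{p'}$.

**Lemma S.4.** *Let $w,w'$ be independent and uniform on $\mathcal W$, and let $t=w^\top w'$. Define*
$$
\Xi_D=p'\sum_{l=1}^D\frac{(\rho^2n)^l}{l!}\,E\,t^{2l+2}.
$$
*Suppose $p/n\to\infty$ and $k^2/n\to\infty$. Then $\Xi_n\to0$ under condition (i) of Theorem 2, and $\Xi_D\to0$ if $D=o(k^2/n)$.*

*Proof.* By symmetry, $Et^{2l+2}=p'E(w_1w_1't^{2l+1})$. Both supports contain the first coordinate with probability $(k/p')^2$. On that event, $t=t'\pm1/k$ with an independent fair sign. Here $kt'$ is a sum of $Q$ independent signs, and $Q$ is the overlap of two independent uniform $(k-1)$-subsets of a set of size $p'-1$. With $\bar t=|t'|+1/k$, the mean value theorem gives
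$$
p'Et^{2l+2}=\frac k2E\{(t'+1/k)^{2l+1}-(t'-1/k)^{2l+1}\}\le3^lE\,\bar t^{\,2l}. \tag{S.6}
$$
A hypergeometric variable is dominated in convex order by the corresponding binomial variable (Hoeffding, 1963, Theorem 4). With $\pi=k/p'$, it follows that
$$
Ee^{ut'}=E\{\cosh(u/k)^Q\}\le[1+\pi\{\cosh(u/k)-1\}]^k. \tag{S.7}
$$

*First claim.* Let $\Lambda=\log(e/\pi)$. We show that $1+\pi(\cosh y-1)\le e^{2y^2/\Lambda}$ for all $y$. If $|y|\ge\Lambda/2$, the left side is at most $e^{|y|}$, which suffices. If $|y|\le\Lambda/2$, then
$$
\pi(\cosh y-1)\le\tfrac12y^2e^{1-\Lambda/2}\le y^2/\Lambda .
$$
Thus $Ee^{ut'}\le\exp\{2u^2/(k\Lambda)\}$. Integrating over a Gaussian $u$ gives $Ee^{bt'^2}\le\{1-8b/(k\Lambda)\}^{-1/2}$ for $0\le b<k\Lambda/8$. Under (i), $k\Lambda\ge192\rho^2n$ for large $n$, so
$$
E\exp(6\rho^2n\bar t^{\,2})\le e^{12\rho^2n/k^2}\,E\exp(12\rho^2nt'^2)\le\sqrt2+o(1).
$$
Also $nE\bar t^{\,2}\le2n/(p'-1)+2n/k^2\to0$. Hence $\exp(3\rho^2n\bar t^{\,2})$ tends to one in probability and is bounded in $L_2$. By (S.6), $\Xi_n\le E\exp(3\rho^2n\bar t^{\,2})-1\to0$.

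*Second claim.* For $0<u\le k$, (S.7) gives $Ee^{u\bar t}\le2e^{1+u^2/p'}$. Use the inequality $\bar t^{\,2l}\le\{2l/(eu)\}^{2l}e^{u\bar t}$ with $u=\min(k,\sqrt{p'l})$. This yields
$$
E\bar t^{\,2l}\le\{Cl(l/k^2+1/p')\}^l .
$$
Since $l!\ge(l/e)^l$, we obtain $\Xi_D\le\sum_{l\ge1}\{Cn(D/k^2+1/p')\}^l\to0$. ∎

We now prove the theorem. The unlabeled data have the same law throughout (12), so they do not enter any likelihood ratio. Let $Z_i$ and $T$ consist of coordinates $3,\dots,p$ of $X_i$ and of $\sqrt n\,\widetilde\theta$. Write $m_i=m(X_i)$. Under $P_0$, $Z_i$ is independent of $(m_i,Y_i)$.

For random vectors, put $\langle T_1,T_2\rangle=E_0(T_1^\top T_2)/p'$, and let $|\cdot|$ denote the associated norm. Define
$$
U_\lambda=\frac1{\sqrt n}\sum_{i=1}^nZ_i(Y_i-\lambda m_i),\qquad S=\frac1{\sqrt n}\sum_{i=1}^n\frac{Z_iY_i}{1+\rho m_iY_i}=\frac{U_\rho}{1-\rho^2}.
$$
Direct calculation gives
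$$
\langle U_\lambda,S\rangle=1,\qquad\langle U_\lambda,U_0\rangle=1-\lambda\rho,\qquad|U_\lambda|^2=1-2\lambda\rho+\lambda^2. \tag{S.8}
$$
For $z\sim N(0,1)$, we have $E\cos z=e^{-1/2}$ and $E(z^2\cos z)=0$. Consequently,
$$
E_w(w^\top U_\lambda)^2=1+\lambda^2-2\lambda\rho\sqrt e\,E(z^2\cos z)=1+\lambda^2. \tag{S.9}
$$
These calculations, with $E\{Xm(X)\}=0$, prove the attainment claim.

For the lower bound it suffices to bound $\liminf|T|^2$, since $p'/p\to1$. Pass to a subsequence along which $|T|^2$ tends to its lower limit. We may assume that this limit is finite.

**Step 1: local unbiasedness gives $\langle T,S\rangle\to1$.** The likelihood ratio of $P_{j,b}$ to $P_0$ is
$$
\mathcal L_{j,b}=\prod_{i=1}^n(1+h_i),\qquad h_i=\frac{Y_i\sin(2bX_{ij}/\sqrt n)}{2(1+\rho m_iY_i)}.
$$
Here $E_0h_i=0$ and $nE_0h_i^2\le2b^2$. Therefore
$$
E_0\Big(\mathcal L_{j,b}-1-\sum_ih_i\Big)^2\le e^{2b^2}-1-2b^2\le Cb^4 .
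$$
The bound $|\sin y-y|\le|y|^3/6$ gives $E_0(\sum_ih_i-bS_j)^2\le C/n^2$.

Local unbiasedness, at $b$ and at zero, gives $E_0\{T_j(\mathcal L_{j,b}-1)\}=b+o(1)$ uniformly in $j$. Averaging over $j$ and applying Cauchy–Schwarz,
$$
|b\langle T,S\rangle-b|\le Cb^2+o(1).
$$
Divide by $b$, let $n\to\infty$, and then let $b\downarrow0$.

Along a further subsequence, $\langle T,U_0\rangle\to1-\lambda\rho$ for some real $\lambda$, which we now fix. By (S.8), $T-U_\lambda$ is asymptotically orthogonal to $S$ and $U_0$, whose span contains $U_\lambda$. Hence
$$
\lim|T|^2\ge1-2\lambda\rho+\lambda^2. \tag{S.10}
$$
The right side decreases in $\lambda$ for $\lambda\le\rho$. It remains to show that $|\lambda|\le\beta$.

**Step 2: averaging over $w$.** Let $\mathcal L_w$ be the likelihood ratio of $P_w$ to $P_0$, and let $\operatorname{avg}_w$ denote the uniform average over $\mathcal W$. Put
$$
\Psi=p'\operatorname{avg}_w\{\mathcal L_w\,(w^\top U_\lambda)\,w\},\qquad \widetilde U=\frac1{\sqrt n}\sum_iZ_i\alpha_i,\qquad \alpha_i=\frac{Y_i-\lambda m_i}{1+\rho m_iY_i}.
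$$
We claim that $\langle T,\Psi-\widetilde U\rangle\to0$.

For one observation, write $z=w^\top Z$. Its likelihood ratio is $1+\psi_w$. Define $\psi_w$ and $\chi_w$ by
$$
\psi_w=\frac{\rho mY(\sqrt e\cos z-1)}{1+\rho mY},\qquad \chi_w=z(Y-\lambda m)(1+\psi_w)=\alpha z+\chi_w^\circ,
$$
where $\chi_w^\circ=\alpha\rho\sqrt e\,mY\,z\cos z$. We have $E_0\psi_w=0$. Since $\chi_w$ is odd in $Z$ and $\psi_{w'}$ is even, $E_0\chi_w=E_0(\chi_w\psi_{w'})=0$. For $t=w^\top w'$,
$$
E_0(\psi_w\psi_{w'})=\frac{\rho^2}{1-\rho^2}(\cosh t-1)\in[0,\rho^2t^2].
$$
The function $z\cos z$ is odd and orthogonal to $z$, so its Hermite expansion starts at degree three. As $\alpha$ is bounded, Mehler's formula gives
$$
|E_0(\chi_w^\circ\chi_{w'}^\circ)|\le C|t|^3,\qquad|E_0(\chi_w\chi_{w'})|\le C|t| .
$$

Expanding the product over observations,
$$
\mathcal L_w\,w^\top U_\lambda=\frac1{\sqrt n}\sum_{i=1}^n\ \sum_{K\subseteq\{1,\dots,n\}\setminus\{i\}}\chi_{w,i}\prod_{j\in K}\psi_{w,j}.
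$$
Terms with different pairs $(i,K)$ are orthogonal under $P_0$, even for different $w$. Indeed, either some observation occurs in only one of the two terms, or some observation contributes a factor $E_0(\chi_w\psi_{w'})=0$.

Let $\Psi_l$ be the part of $\Psi$ in which $K$ has $l$ elements. Since $p'\operatorname{avg}_w(ww^\top)=I_{p'}$, the terms $\alpha z$ in $\Psi_0$ sum to exactly $\widetilde U$. It follows that
$$
|\Psi_0-\widetilde U|^2\le Cp'Et^4,\qquad|\Psi_l|^2\le Cp'\binom{n-1}{l}\rho^{2l}Et^{2l+2}.
$$
If $T$ has order $D$, it is orthogonal to $\Psi_l$ for $l\ge D$, because each term of $\Psi_l$ is a product of $l+1$ independent centered factors. Every estimator has order $n$, and we take $D=n$ in case (i). In both cases, Cauchy–Schwarz and Lemma S.4 give
$$
\langle T,\Psi-\widetilde U\rangle^2\le C|T|^2\,\Xi_D\to0 .
$$

**Step 3: conclusion.** The identity $Y(1+\rho mY)=Y+\rho m$ shows that $\widetilde U=(1+\lambda/\rho)S-(\lambda/\rho)U_0$. By Steps 1 and 2,
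$$
\operatorname{avg}_wE_w\{(w^\top T)(w^\top U_\lambda)\}=\langle T,\Psi\rangle\longrightarrow1+\frac\lambda\rho-\frac\lambda\rho(1-\lambda\rho)=1+\lambda^2 .
$$
By Cauchy–Schwarz, (S.9) and the hypothesis, this limit is at most $\sqrt{1+\beta^2}\sqrt{1+\lambda^2}$. Hence $|\lambda|\le\beta$, and (S.10) proves the theorem. ∎

## S.6 Proof of Corollary 2

Assume (a). Use the full version with $\widehat\theta_0=0$, $\widehat\Omega=I_p$, $\phi_j=x_jm(x)$ and $L=\sqrt k$. Then $H=o(n)$, so (A3) can be met. By (S.3), $\widehat\theta$ is exactly unbiased and
$$
nE\{v^\top(\widehat\theta-\theta^*)\}^2=(n/n_1)\,EV_n(v).
$$
Proposition S.1 applies with $E\omega^2\to0$ uniformly over the laws (12).

The competitor $g=0$ gives $V_n(v)\le(1+\omega)^2$, while $V_0(v)=1+o(1)$ uniformly. So $\widehat\theta$ is dependable on $\mathcal V_k$. Under $P_0$, the competitor $g=\rho x_jm$ gives
$$
V_n(e_j)\le1-\kappa_1+\kappa_1\big(\sqrt{1-\rho^2}+\omega\big)^2 .
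$$
Hence $(n/p)E_0\|\widehat\theta\|_2^2\le1-\kappa\rho^2+o(1)$, which proves (b).

Now suppose that (a) fails. Then $k\log(ep/k)\ge c_0n$ along a subsequence, for some $c_0>0$. Since $\log p=o(\sqrt n)$, we have $k^2/n\to\infty$ along it. Choose $\rho\le1/2$ with $200\rho^2\le c_0$. Theorem 2 with $\beta=0$, applied along this subsequence, shows that (b) fails. ∎
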